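# Two Clauses, One Database: Causal Verification Is Undecidable for Probabilistic Logic Programs with Positive Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rückschloß and Weitkämper gave sufficient criteria for a probabilistic logic program that matches an observed distribution to predict interventions correctly, and they proposed extending these to a complete test. We show that in their language, where the conditions of clauses are conjunctions of atoms, no complete algorithmic test exists. We construct one finite database and one two-clause program for which verification is undecidable as a function of the two probability labels. The ground graph consists of three disjoint edges, and the result holds under faithfulness and triangle freeness. Disregarding a null set of labels does not help, and the area of the set of verifiable labels is uncomputable. In contrast, verification on a given database is decidable for faithful, strictly positive distributions if conditions may use negation and equality and acyclicity is required only on that database.

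**Keywords**

Probabilistic Logic Programming, Causal Structure Discovery, Undecidability, Homomorphism Counts

## 1. Introduction

We begin with an example in which the direction of causation is determined by the distribution, although no independence statement reveals it. A database lists the contacts and the tests of some patients. Each contact may make a patient ill, and each test of an ill patient may come out positive:

$$
\mathbf P(\alpha,\beta):=\begin{cases}
ill(X):\alpha\ \leftarrow\ contact(X,Y)\\
pos(X):\beta\ \leftarrow\ ill(X),\ test(X,Y).
\end{cases}
$$

There are three patients. Patient $a$ has two contacts and one test, $b$ has one of each, and $c$ has one contact and two tests. The ground graph consists of the three edges $ill(x)\to pos(x)$.

Could another program induce the same distribution with these edges reversed? It would have to specify how likely a patient without a positive result is to be ill. This probability is smaller for $c$ than for $b$, because $c$ has passed two tests. However, $c$ satisfies every conjunction of atoms in at least as many ways as $b$, and further clause instances can only raise a probability. Hence no reversed program exists.

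Now attach a file of background records to each patient. Our program never reads these records, but a reversed program may. We show that for one fixed choice of records it is undecidable, given $\alpha$ and $\beta$, whether a reversed program exists.

This bounds what can be achieved for the verification problem of Rückschloß and Weitkämper [1, Problem 1]. They observe that a distribution can have infinitely many causal explanations, and therefore propose to verify a given program rather than to search for all explanations. They give sufficient criteria for faithful, triangle free programs and name a complete result as a goal. Wurm, Rückschloß and Weitkämper [2] have since combined the orientation rules of Meek [3] with symmetry arguments going back to Maier [4]. Complete orientation procedures are known for Bayesian networks [3] and for relational causal models under path semantics [5], where only independencies are taken into account. We know of no earlier lower bound for the problem of [1].

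Our main result, Theorem 3, concerns the language of [1], in which conditions are conjunctions of atoms. It fixes a sequence of open rectangles $Q_n$ of labels. For every recursively enumerable set $H$ it then provides a database on which $\mathbf P(\alpha,\beta)$ is verifiable throughout $Q_n$ if $n\notin H$, and nowhere in $Q_n$ if $n\in H$. Thus no effective system of sound rules is complete, even if it may inspect the whole database and the exact probabilities. Unlike failures of faithfulness [6], the obstruction is not confined to a null set.

That restricted mechanisms can reveal causal directions is familiar from additive noise models [7]. Here the restriction concerns the number of solutions of a condition, which is a homomorphism count. Undecidable problems about such counts were found by Ioannidis and Ramakrishnan [8] and by Hatami and Norine [9]. There the queries are the input and the structure is quantified. In our setting the structure is fixed, the queries are quantified, and the input is a pair of numbers. We use counts to force a query to describe a computation, which is similar in spirit to the use of dimension constraints by Kühne and Yashfe [10].

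Section 2 recalls the necessary background. Section 3 translates verification into membership in a convex cone, builds a database whose cone encodes $H$, and identifies two settings in which the problem is decidable.

## 2. Preliminaries

We write $\pi$ for probabilities and $\log$ for the natural logarithm.

### 2.1. Programs and Their Causal Semantics

We use the framework of [1] with no constants, no internal predicates and no integrity constraints. A lower bound for this special case applies to the general problem.

Fix a finite multisorted relational alphabet whose predicates are divided into **external** and **random** ones. A **database** $\mathcal E$ is a finite structure for the external predicates, with nonempty sorts. Its **ground variables** are the random atoms over its elements.

**Definition 1 (Program).** A **random clause** $RC$ has the form

$$R:\pi(RC)\leftarrow R_1,\dots,R_m,L_1,\dots,L_n.$$

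Its **effect** $R$ is a random atom, its **causes** $R_i$ are random literals, its **condition** $\{L_1,\dots,L_n\}$ consists of external atoms, and its **label** $\pi(RC)$ lies in $(0,1]$. A **program** is a finite set of random clauses.

**Definition 2 (Semantics).** An **instance** of $RC$ in $\mathcal E$ is an interpretation of all variables of $RC$ that satisfies its condition. Each instance has its own independent Boolean error term, which is true with probability $\pi(RC)$. A ground variable is true if and only if it is the effect of an instance whose error term and causes are all true. The **ground graph** has an edge from the atom of each cause of an instance to the effect of that instance.

As in [1], programs are required to be **acyclic**, that is, to have an acyclic ground graph on every database. A program then induces a causal Bayesian network on its ground graph. It is **triangle free** if none of its ground graphs has three pairwise adjacent nodes.

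A program is **faithful** on $\mathcal E$ if two ground variables are independent given a set of other ground variables exactly when that set d-separates them in the ground graph. We use the following theorem of Verma and Pearl [11].

**Theorem 1 (Markov Equivalence).** *Two directed acyclic graphs on the same nodes have the same d-separations if and only if they have the same adjacencies and the same unshielded colliders. In this case the Bayesian networks on them represent the same distributions.*

**Definition 3 (Verifiability).** Let $\mathbf P$ be faithful on $\mathcal E$. A **rival** of $\mathbf P$ on $\mathcal E$ is a program in the same alphabet that is faithful on $\mathcal E$ and induces the same distribution, but a different causal Bayesian network. We call $\mathbf P$ **verifiable** on $\mathcal E$ if it has no rival.

Thus $\mathbf P$ is verifiable precisely when Problem 1 of [1] has a positive answer under the faithfulness assumption made there.

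### 2.2. Counting the Solutions of Queries

A **query** $q$ consists of a finite set $\operatorname{var}(q)$ of variables and a finite set of external atoms over them. For a finite structure $\mathcal A$, let $\#q(\mathcal A)$ be the number of interpretations of $\operatorname{var}(q)$ in $\mathcal A$ that satisfy all these atoms. An interpretation in a direct product is a pair of interpretations, which gives the classical identity [12]

$$\#q(\mathcal A\times\mathcal B)=\#q(\mathcal A)\cdot\#q(\mathcal B).\tag{1}$$

### 2.3. Counter Machines

A **counter machine** has $k\ge2$ counters with values in $\mathbb N$, finitely many states, and finitely many transitions $(p,op,i,p')$. Such a transition leads from state $p$ to state $p'$ and applies one of three operations to counter $i$:

- $inc$ adds one;
- $dec$ requires a positive value and subtracts one;
- $zero$ requires the value zero and keeps it.

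There is an initial state and a halting state $p_{halt}$, which no transition leaves. Machines may be nondeterministic. The following fact is classical [13].

**Theorem 2 (Universality of Counter Machines).** *For every recursively enumerable $H\subseteq\mathbb N$ there is a counter machine that can reach $p_{halt}$ from its initial state with counter values $(n,0,\dots,0)$ if and only if $n\in H$.*

Take such a machine, with initial state $p_1$. Add two states $p_0,p_*$ and the transitions $(p_0,inc,1,p_*)$, $(p_*,zero,2,p_0)$ and $(p_0,zero,2,p_1)$. We call the result $M_H$. A **halting run** of $M_H$ starts in $p_0$ with all counters zero and ends in $p_{halt}$. By construction, $n\in H$ if and only if some halting run visits $p_*$ exactly $n$ times.

## 3. The Limits of Causal Verification

All proofs are collected in the Proof Appendix. We study the following special case of the verification task.

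**Problem 1.** *Fix a database $\mathcal E$. Given $\alpha,\beta\in(0,1)$, is $\mathbf P(\alpha,\beta)$ verifiable on $\mathcal E$?*

Here $ill$ and $pos$ are the only random predicates, and their argument has the sort *patient*. The alphabet may contain external predicates besides $contact$ and $test$.

### 3.1. Reversing the Edges

Let $F_x$ be the number of contacts and $G_x$ the number of tests of patient $x$. We call $\mathcal E$ **admissible** if all these numbers are positive. Put $u:=1-\alpha$ and $t:=1-\beta$. A reversed program has to reproduce the vectors $y$ and $z$ given by

$$
\begin{aligned}
y_x&:=-\log\pi(\neg pos(x))=-\log\bigl(1-(1-u^{F_x})(1-t^{G_x})\bigr),\\
z_x&:=-\log\pi(\neg ill(x)\mid\neg pos(x))=\log\bigl(1+(u^{-F_x}-1)\,t^{G_x}\bigr).
\end{aligned}\tag{2}
$$

**Definition 4 (Count Cone).** A **patient query** is a query $q$ with a distinguished variable $X$ of sort patient. Its **count vector** has one entry $\#q(x)$ for each patient $x$, namely the number of satisfying interpretations in $\mathcal E$ that send $X$ to $x$. The **count cone** $K(\mathcal E)$ is the set of finite linear combinations of count vectors with nonnegative coefficients.

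**Lemma 1.** *Let $\mathcal E$ be admissible. Then $\mathbf P(\alpha,\beta)$ is faithful on $\mathcal E$, and it has a rival if and only if $y,z\in K(\mathcal E)$. In that case it has a rival whose ground graph on every database consists of the edges $pos(x)\to ill(x)$.*

**Example 1.** Consider the database of the introduction without any records, and let all contacts and tests be distinct. Every count vector is a multiple of some $(2^i,1,2^j)$, with entries in the order $a,b,c$. Since $z_c<z_b$, the program is verifiable for all labels. Neither [1, Theorem 7] nor the orientation rules of [2] detect this, as the ground graph has no colliders and no forks.

### 3.2. Queries That Describe Computations

Let $\Sigma$ be a finite relational vocabulary with a single sort. We first ask which properties of a $\Sigma$-query can be read off from its numbers of solutions in fixed structures.

**Definition 5 (Representable Function).** An integer-valued function $d$ on $\Sigma$-queries is **representable** if there are finite $\Sigma$-structures $\mathcal A$ and $\mathcal B$ such that every $\Sigma$-query $q$ satisfies

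$$\#q(\mathcal B)>0\qquad\text{and}\qquad\#q(\mathcal A)=2^{d(q)}\,\#q(\mathcal B).$$

By (1), and by exchanging $\mathcal A$ and $\mathcal B$, integer linear combinations of representable functions are representable.

**Definition 6 (Projections).** A **projection set** $U$ is specified by a list of pairs $(\tau,i)$, where $i$ is an argument position of $\tau\in\Sigma$. In a query $q$ it denotes the set of all $Y_i$ such that $\tau(Y_1,\dots,Y_m)$ is an atom of $q$ and $(\tau,i)$ is listed. A **projection relation** $R$ is specified by a list of triples $(\tau,i,j)$ and denotes the corresponding set of pairs $(Y_i,Y_j)$.

Unions of projection sets are projection sets, as are the domain and the range of a projection relation. We omit $q$ from the notation where it is clear.

**Lemma 2.** *Let $U$ be a projection set and $R$ a projection relation. The following functions are representable:*

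- *i) the number $\kappa(R,U)$ of connected components of the undirected graph $(\operatorname{var}(q),R)$ that do not meet $U$;*
- *ii) the numbers $|\operatorname{var}(q)|$ and $|U|$;*
- *iii) a nonnegative function that vanishes exactly when $R$ is a partial function.*

Now fix a recursively enumerable set $H$. Let $\Sigma$ consist of a binary predicate $init$ and one predicate $\tau$ of arity $k+3$ for each transition $\tau$ of $M_H$. We think of some variables as points in time and of others as counter values.

We define projection sets $Start$, $Zero$ and $State_p$ for each state $p$, together with projection relations $next$, $pred$ and $val_1,\dots,val_k$, by listing what each atom contributes.

An atom $init(T,Z)$ contributes $T\in Start$, $T\in State_{p_0}$, $Z\in Zero$, and $(T,Z)\in val_j$ for all $j$.

For $\tau=(p,op,i,p')$, an atom $\tau(T,T',C_1,\dots,C_k,D)$ contributes:

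- $T\in State_p$, $T'\in State_{p'}$ and $(T,T')\in next$;
- $(T,C_j)\in val_j$ for all $j$;
- $(T',C_j)\in val_j$ for all $j\ne i$, and $(T',D)\in val_i$;
- $(D,C_i)\in pred$ if $op=inc$;
- $(C_i,D)\in pred$ if $op=dec$;
- $C_i,D\in Zero$ if $op=zero$.

Finally, put $Time:=\bigcup_pState_p$.

**Definition 7 (Well-Formed Query).** A $\Sigma$-query is **well-formed** if it satisfies the following conditions.

- (W1) The relations $next$, $pred$ and $val_1,\dots,val_k$ are partial functions.
- (W2) The sets $State_p$ are pairwise disjoint, and $Zero$ is disjoint from $\operatorname{dom}(pred)$.
- (W3) Every connected component of the undirected graph $(Time,next)$ meets $State_{p_{halt}}$.
- (W4) $Time=Start\cup\operatorname{ran}(next)$.

A rival is free to use queries that are not well-formed. Lemma 2 allows us to charge every such query a cost $\mu$, while a second function $\nu$ counts the visits to $p_*$.

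**Lemma 3.** *There are nonnegative representable functions $\mu$ and $\nu$ with the following properties:*

- *i) For every $n\in H$ there is a $\Sigma$-query $q$ with $\mu(q)=1$ and $\nu(q)=n$.*
- *ii) Every $\Sigma$-query $q$ with $\mu(q)\le1$ satisfies $\nu(q)\in H\cup\{0\}$.*

### 3.3. A Database on Which Verification Is Undecidable

Let $(\mathcal A_+,\mathcal B_+)$ represent $\mu+3\nu$ and let $(\mathcal A_-,\mathcal B_-)$ represent $\mu-9\nu$. Put

$$\mathcal A_a:=\mathcal A_+\times\mathcal B_-,\qquad\mathcal A_b:=\mathcal B_+\times\mathcal B_-,\qquad\mathcal A_c:=\mathcal B_+\times\mathcal A_-.$$

By (1), every $\Sigma$-query $q$ satisfies $\#q(\mathcal A_b)>0$ and

$$\frac{\#q(\mathcal A_a)}{\#q(\mathcal A_b)}=2^{\mu(q)}8^{\nu(q)},\qquad\frac{\#q(\mathcal A_c)}{\#q(\mathcal A_b)}=2^{\mu(q)}8^{-3\nu(q)}.\tag{3}$$

**Definition 8 (The Database $\mathcal E_H$).** The database $\mathcal E_H$ has three sorts and the following facts.

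- The *patients* are $a,b,c$. Two unary predicates are given by the facts $young(a)$ and $old(c)$.
- There are eight *events*. Each occurs in exactly one fact $contact(x,e)$ or $test(x,e)$, in such a way that $(F_a,F_b,F_c)=(2,1,1)$ and $(G_a,G_b,G_c)=(1,1,2)$.
- The *records*, with the predicates of $\Sigma$, form the disjoint union of $\mathcal A_a$, $\mathcal A_b$ and $\mathcal A_c$. The fact $file(x,v)$ holds exactly for $v\in\mathcal A_x$.

The empty condition and the conditions $young(X)$ and $old(X)$ have the count vectors $(1,1,1)$, $(1,0,0)$ and $(0,0,1)$. Hence

$$v\in K(\mathcal E_H)\quad\text{whenever}\quad v_a\ge v_b,\ \ v_c\ge v_b\ \text{ and }\ v_b\ge0.\tag{4}$$

In particular, $y\in K(\mathcal E_H)$ for all labels, so only $z$ matters. The next lemma shows that each $n\in H$ adds a region to the cone which is absent if $n\notin H$.

**Lemma 4.** *Let $n\ge1$, and let $v\in\mathbb R^3$ satisfy $v_b>0$ and*

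$$2<8^{-n}\,\frac{v_a}{v_b}<4,\qquad2<8^{3n}\,\frac{v_c}{v_b}<4.\tag{5}$$

*Then $v\in K(\mathcal E_H)$ if and only if $n\in H$.*

The two labels suffice to move $z$ into these regions. For $n\ge3$ define the open rectangle

$$Q_n:=\Bigl\{(\alpha,\beta):\ \tfrac52\cdot8^n<\tfrac1{1-\alpha}<3\cdot8^n,\quad\tfrac52\cdot8^{-3n}<1-\beta<3\cdot8^{-3n}\Bigr\}.$$

**Theorem 3 (Main Theorem).** *Let $H\subseteq\mathbb N$ be recursively enumerable, let $n\ge3$ and let $(\alpha,\beta)\in Q_n$. Then $\mathbf P(\alpha,\beta)$ is verifiable on $\mathcal E_H$ if and only if $n\notin H$.*

To state the consequences for real labels, call a **certifier** any algorithm that reads digits of the binary expansions of $\alpha$ and $\beta$ on demand. We use the terminating expansion where there are two. The certifier **certifies** $(\alpha,\beta)$ if it halts on this input.

**Corollary 1.** *Let $H$ be recursively enumerable and undecidable, and consider the fixed database $\mathcal E_H$.*

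- *i) The set of rational pairs $(\alpha,\beta)$ for which $\mathbf P(\alpha,\beta)$ is verifiable is not recursively enumerable.*
- *ii) Suppose that a certifier certifies only a null set of unverifiable pairs. Then there are infinitely many $n$ such that every pair in $Q_n$ is verifiable and none is certified.*
- *iii) The set of verifiable pairs in $(0,1)^2$ is Lebesgue measurable, and its area is not a computable real number.*

The result is stable under several changes of convention. Recall that *predicate symmetry* [2] requires all edges between two given predicates to point the same way.

**Proposition 1.** *Theorem 3 remains true under each of the following changes:*

- *i) Rivals must be triangle free and respect predicate symmetry.*
- *ii) Rivals need only be acyclic on $\mathcal E_H$.*
- *iii) A clause $pos(X):\gamma$ with any $\gamma\in(0,1)$ is added to $\mathbf P(\alpha,\beta)$, making its distribution strictly positive, and rivals may not use the label $1$.*

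### 3.4. Two Decidable Cases

For our program, three patients are necessary.

**Proposition 2.** *Let $\mathcal E$ be admissible with at most two patients. Then the set of pairs $(\alpha,\beta)$ for which $\mathbf P(\alpha,\beta)$ is verifiable on $\mathcal E$ is defined by a Boolean combination of polynomial inequalities with integer coefficients. In particular, for each such $\mathcal E$, Problem 1 is decidable for rational labels.*

The restriction to positive conditions matters as well. In a language with negation and equality, such as that of [2], a single condition can describe the whole database. Verification then becomes a finite graph problem, for arbitrary programs and alphabets.

**Proposition 3.** *Allow negated external atoms and negated equalities in conditions, and require acyclicity only on the given database $\mathcal E$. Let $\mathbf P$ be faithful on $\mathcal E$ with a strictly positive distribution. Then $\mathbf P$ is verifiable if and only if its ground graph is the only directed acyclic graph in its Markov equivalence class that is invariant under all automorphisms of $\mathcal E$. This criterion is decidable.*

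## 4. Conclusion

For programs with positive conditions, the criteria of [1] for a given database cannot be extended to a complete algorithm. The obstruction appears with two clauses and six ground variables on one fixed database, and it occupies open sets of labels. Only two causal graphs are in question. What cannot be decided is whether the second one can be realised by a program.

Our result does not address the stronger assumption, also considered in [1], that two programs agree on every database. Moreover, the rectangles $Q_n$ accumulate at the deterministic labels $(1,1)$. It would be interesting to know whether the obstruction persists for labels bounded away from $0$ and $1$, and how much negation is needed to remove it.

## Proof Appendix

**Proof of Lemma 1.** The pairs $(ill(x),pos(x))$ of different patients are mutually independent. Within a pair the two variables are dependent, since $0<\pi(ill(x))<1$ and

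$$\pi(pos(x)\mid ill(x))>\pi(pos(x)\mid\neg ill(x)).$$

Hence the distribution is faithful to every orientation of the edges $ill(x)-pos(x)$.

*Suppose that a rival exists.* By Theorem 1 its ground graph has exactly these adjacencies. If both directions occurred, the rival would contain a clause leading from $ill$ to $pos$ and a clause leading from $pos$ to $ill$. It would then have a cycle on the database with one element per sort in which all facts hold. Thus all edges point the same way.

If they pointed from $ill$ to $pos$, the distribution would determine all conditional probability tables, because $0<\pi(ill(x))<1$. The two causal Bayesian networks would then coincide. Hence the edges are $pos(x)\to ill(x)$.

Let $N$ be the set of clauses of the rival that have an effect with predicate $ill$ and no positive cause. For $RC\in N$, let $q_{RC}$ be the patient query formed by all variables of $RC$ and its condition, with the variable of the effect distinguished.

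In any instance with effect $ill(x)$, every cause is $pos(x)$ or $\neg pos(x)$. So if $pos(x)$ is false, the instances with effect $ill(x)$ whose causes all hold are exactly those of the clauses in $N$. Their error terms are independent of $pos(x)$. Therefore

$$e^{-z_x}=\prod_{RC\in N}(1-\pi(RC))^{\#q_{RC}(x)},$$

where $0^0=1$. The left side is positive for every $x$, so clauses in $N$ with label $1$ have count vector zero and can be omitted. Taking logarithms gives $z\in K(\mathcal E)$. Since $pos(x)$ has no parents, the same computation for the clauses without causes whose effect has predicate $pos$ gives $y\in K(\mathcal E)$.

*Conversely, suppose that $y,z\in K(\mathcal E)$.* Write

$$y_x=\sum_i w_i\,\#q_i(x),\qquad z_x=\sum_j w'_j\,\#q'_j(x)$$

with positive coefficients. A variable other than $X$ that occurs in no atom only multiplies a count vector by a constant, so we may assume that there are no such variables. We may also assume that the queries within each sum are distinct. Consider the program with the clauses

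$$pos(X):1-e^{-w_i}\leftarrow q_i,\qquad ill(X):1-e^{-w'_j}\leftarrow q'_j,\qquad ill(X):1\leftarrow pos(X).$$

On every database its edges are $pos(x)\to ill(x)$. On $\mathcal E$ it makes the patients independent and reproduces $\pi(\neg pos(x))$, $\pi(\neg ill(x)\mid\neg pos(x))$ and $\pi(ill(x)\mid pos(x))=1$. It therefore induces the same distribution. By the first paragraph it is faithful, so it is a rival. ∎

**Proof of Lemma 2.** Throughout, let $\mathcal B$ be the one-element structure in which all facts hold, so that $\#q(\mathcal B)=1$.

i) Let $\mathcal A$ have universe $\{0,1\}$. Let $\tau$ hold of $(v_1,\dots,v_m)$ if $v_i=v_j$ for all triples $(\tau,i,j)$ listed in $R$ and $v_i=0$ for all pairs $(\tau,i)$ listed in $U$. An interpretation satisfies $q$ exactly when it is constant on every component and zero on $U$. Hence $\#q(\mathcal A)=2^{\kappa(R,U)}$.

ii) We have $|\operatorname{var}(q)|=\kappa(\emptyset,\emptyset)$ and $|U|=\kappa(\emptyset,\emptyset)-\kappa(\emptyset,U)$.

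iii) Let $\Gamma$ be the bipartite graph with a left and a right copy of each variable, in which the left copy of $Y$ is joined to the right copy of $Y'$ whenever $(Y,Y')\in R$. Let $\kappa_\Gamma$ be its number of components.

Let $\mathcal A$ have universe $\{0,1\}^2$. Let $\tau$ hold of $(v_1,\dots,v_m)$ if the first bit of $v_i$ equals the second bit of $v_j$ for all listed triples $(\tau,i,j)$. Satisfying interpretations correspond to assignments of bits to the vertices of $\Gamma$ that are constant on components. Hence $\kappa_\Gamma$ is representable.

The components without a right vertex are the isolated left vertices, of which there are $|\operatorname{var}(q)|-|\operatorname{dom}R|$. Thus the representable function

$$2|\operatorname{var}(q)|-|\operatorname{dom}R|-\kappa_\Gamma$$

equals the number of right vertices minus the number of components containing one. It is nonnegative and vanishes exactly when no two right vertices are connected. This happens exactly when every left vertex has at most one neighbour, that is, when $R$ is a partial function. ∎

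**Proof of Lemma 3.** Let $\delta$ be the sum of the following functions:

- for (W1), the functions of Lemma 2 iii) for $next$, $pred$ and all $val_j$;
- for (W2), $\sum_p|State_p|-|Time|$ and $|Zero|+|\operatorname{dom}(pred)|-|Zero\cup\operatorname{dom}(pred)|$;
- for (W3), $\kappa(next,State_{p_{halt}})-|\operatorname{var}(q)|+|Time|$;
- for (W4), $|Time|-|Start\cup\operatorname{ran}(next)|$.

The function for (W3) counts the components of $(Time,next)$ that miss $State_{p_{halt}}$, because each variable outside $Time$ forms a component of its own that misses this set. The function for (W4) is nonnegative because $Start\cup\operatorname{ran}(next)\subseteq Time$.

All summands are thus nonnegative, and they are representable by Lemma 2. Moreover, $\delta(q)=0$ if and only if $q$ is well-formed. Define

$$\mu:=|Start|+2\delta,\qquad\nu:=|State_{p_*}|.$$

i) Take a halting run with $\ell$ steps that visits $p_*$ exactly $n$ times. Use distinct variables $T_0,\dots,T_\ell$ and one further variable $N_m$ for each counter value $m$ that occurs. Let $q$ contain $init(T_0,N_0)$. For each step $s\to s+1$, let it also contain

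$$\tau(T_s,T_{s+1},N_{m_1},\dots,N_{m_k},N_{m'}).$$

Here $\tau$ is the transition taken, $m_1,\dots,m_k$ are the counter values before the step, and $m'$ is the new value of the counter concerned.

Then $next$ is the path $T_0,\dots,T_\ell$, and the sets $State_p$ and relations $val_j$ record the configurations of the run. Furthermore, $Zero=\{N_0\}$, and $pred$ contains only pairs $(N_{m+1},N_m)$. Hence $q$ is well-formed, $\mu(q)=1$ and $\nu(q)=n$.

ii) Let $\mu(q)\le1$. Then $q$ is well-formed and $|Start|\le1$. If $Time$ is empty, then $\nu(q)=0$. So assume that it is not.

We first show that $(Time,next)$ is a single path. Call the elements of $State_{p_{halt}}$ *final*. No transition leaves $p_{halt}$, so by (W2) the function $next$ is undefined on final variables. Consequently, the set of variables from which iterating $next$ reaches a final variable is closed under both successors and predecessors. By (W3) it is all of $Time$. In particular, $next$ has no cycle.

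Walking backwards from any element of $Time$, we must therefore arrive at a variable outside $\operatorname{ran}(next)$. By (W4) this variable lies in $Start$. Hence $Start=\{T_0\}$ for some $T_0$, and $Time$ consists of distinct variables $T_0,\dots,T_\ell$ with $next(T_s)=T_{s+1}$ and $T_\ell$ final. By (W2) each $T_s$ has a unique state, and the state of $T_0$ is $p_0$.

Next we recover the counter values. Say that a variable has *height* $m$ if applying $pred$ to it $m$ times yields an element of $Zero$. Since $pred$ is a partial function that is undefined on $Zero$, each variable has at most one height.

We show by induction on $s$ that all $val_j(T_s)$ have heights, and that the states and heights at $T_0,\dots,T_s$ form a run of $M_H$. For $s=0$, an $init$ atom shows that all heights are zero.

For the inductive step choose an atom $\tau(T_s,T_{s+1},C_1,\dots,C_k,D)$ of $q$, where $\tau=(p,op,i,p')$. The states of $T_s$ and $T_{s+1}$ are $p$ and $p'$. By (W1), $C_j=val_j(T_s)$ for all $j$. Likewise, $val_j(T_{s+1})=C_j$ for $j\ne i$, and $val_i(T_{s+1})=D$. We distinguish three cases.

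- If $op=inc$, then $pred(D)=C_i$. So the height of $D$ exceeds that of $C_i$ by one.
- If $op=dec$, then $pred(C_i)=D$. So $C_i\notin Zero$, its height is positive, and the height of $D$ is smaller by one.
- If $op=zero$, then $C_i$ and $D$ both have height zero.

In each case $\tau$ is applicable and produces the configuration at $T_{s+1}$. We obtain a halting run that visits $p_*$ exactly $|State_{p_*}|$ times. Hence $\nu(q)\in H$. ∎

To prove Lemma 4 we need to control all patient queries on $\mathcal E_H$.

**Lemma 5.** *For every patient query $q$ on $\mathcal E_H$ with $\#q(b)>0$ there is a $\Sigma$-query $q_0$ such that*

$$\frac{\#q(a)}{\#q(b)}\ge2^{\mu(q_0)}8^{\nu(q_0)},\qquad\frac{\#q(c)}{\#q(b)}\ge2^{\mu(q_0)}8^{-3\nu(q_0)}.$$

**Proof.** Join two variables of $q$ if they occur in a common atom. The components not containing $X$ multiply all three counts by the same positive number. So we may assume that $q$ is connected.

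Let the *block* of a patient consist of that patient with their events and records. Every fact of $\mathcal E_H$ lies within one block. Hence a satisfying interpretation that sends $X$ to $x$ takes all its values in the block of $x$. In particular, it sends every patient variable to $x$. Within a block, all $file$ atoms hold automatically.

Since $\#q(b)>0$, the predicates $young$ and $old$ do not occur in $q$, and no event variable occurs in both a $contact$ atom and a $test$ atom. Let $i$ and $j$ be the numbers of event variables occurring in $contact$ and $test$ atoms, respectively. Let $q_0$ consist of the record variables and the $\Sigma$-atoms of $q$. Then

$$\#q(x)=F_x^{\,i}\,G_x^{\,j}\,\#q_0(\mathcal A_x).$$

As $F_b=G_b=1$ and $F_x,G_x\ge1$, the claim follows from (3). ∎

**Proof of Lemma 4.** *Case $n\in H$.* Take the query from Lemma 3 i), and add the atom $file(X,Y)$ for each of its variables $Y$. By (3), the count vector of the resulting patient query is a positive multiple of

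$$w:=(2\cdot8^n,\ 1,\ 2\cdot8^{-3n}).$$

By the lower bounds in (5), $v-v_b\,w$ is a nonnegative combination of $(1,0,0)$ and $(0,0,1)$. Hence $v\in K(\mathcal E_H)$.

*Case $n\notin H$.* We claim that every count vector $w$ satisfies

$$8^{-n}w_a+8^{3n}w_c\ge8\,w_b.\tag{6}$$

This is clear if $w_b=0$. Otherwise take $q_0$ from Lemma 5, and write $\mu$ and $\nu$ for its two values. The left side of (6) is at least

$$2^\mu\bigl(8^{\nu-n}+8^{3(n-\nu)}\bigr)\,w_b.$$

If $\nu\ne n$, one of the two powers in the bracket is at least $8$, and $2^\mu\ge1$. If $\nu=n$, then $\nu\notin H\cup\{0\}$, so $\mu\ge2$ by Lemma 3 ii), and the bracket equals $2$. This proves (6).

By linearity, (6) holds throughout $K(\mathcal E_H)$. By the upper bounds in (5), it fails for $v$. ∎

**Proof of Theorem 3.** By Lemma 1 and (4), a rival exists if and only if $z\in K(\mathcal E_H)$. By Lemma 4 it suffices to show that $z$ satisfies (5).

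Put $\lambda:=1+1/u$ and $o:=(1/u-1)\,t$. Then (2) reads

$$z_a=\log(1+\lambda o),\qquad z_b=\log(1+o),\qquad z_c=\log(1+to).\tag{7}$$

On $Q_n$ with $n\ge3$ we have

$$0<to<o<\lambda o<t/u^2<27\cdot8^{-n}<1/5.$$

For $0<\xi<1/5$ we have $0.9\,\xi\le\xi-\xi^2/2\le\log(1+\xi)\le\xi$. Therefore

$$0.9\,\lambda\le z_a/z_b\le\lambda/0.9,\qquad0.9\,t\le z_c/z_b\le t/0.9.$$

Both $8^{-n}\lambda$ and $8^{3n}t$ lie between $2.5$ and $3.5$. Since $0.9\cdot2.5>2$ and $3.5/0.9<4$, condition (5) follows. ∎

**Proof of Corollary 1.** Note that the complement of $H$ is not recursively enumerable.

i) The centre of $Q_n$ is rational and computable from $n$. By Theorem 3 it is verifiable exactly when $n\notin H$.

ii) Let $S$ be the set of $n\ge3$ for which some pair in $Q_n$ is certified. A halting computation reads finitely many digits, and $Q_n$ is open. Hence $n\in S$ if and only if there are two finite digit strings that describe a closed dyadic square inside $Q_n$ and on which the certifier halts without requesting more digits. This shows that $S$ is recursively enumerable.

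All interior points of such a square are certified, and they form a set of positive area. By Theorem 3 and the hypothesis, $S$ is therefore disjoint from $H$. Since the complement of $H$ is not recursively enumerable, infinitely many $n\ge3$ lie in neither $H$ nor $S$.

iii) Let $W$ be the set of pairs $(v_a,v_c)$ with $(v_a,1,v_c)\in K(\mathcal E_H)$. This set is convex, so its boundary is null. It is also closed under increasing either coordinate. The set of unverifiable pairs is $\mathcal U:=\rho^{-1}(W)$, where $\rho:=(z_a/z_b,\ z_c/z_b)$.

We first show that preimages of null sets under $\rho$ are null. Pass to the coordinates $(\lambda,t)\in(2,\infty)\times(0,1)$, which are related to $(\alpha,\beta)$ by a diffeomorphism. Let $g(\xi):=\log(1+\xi)/\xi$ with $g(0)=1$. By (7),

$$\rho=\Bigl(\lambda\,\frac{g(\lambda o)}{g(o)},\ t\,\frac{g(to)}{g(o)}\Bigr),\qquad o=(\lambda-2)\,t.$$

This map extends analytically across $t=0$. There it equals $(\lambda,0)$, and its second component has $t$-derivative $1$, so its Jacobian determinant is $1$. The determinant is thus a nonzero analytic function and vanishes only on a null set. Elsewhere $\rho$ is a local diffeomorphism, which proves the assertion.

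Consequently, $\mathcal U$ differs by a null set from its open subset $\mathcal U_0:=\rho^{-1}(\operatorname{int}W)$. In particular, it is measurable.

A point lies in $\operatorname{int}W$ if and only if it strictly exceeds, in both coordinates, a rational convex combination of points

$$\bigl(\#q(a)/\#q(b),\ \#q(c)/\#q(b)\bigr)\qquad\text{with }\#q(b)>0.$$

These combinations can be enumerated, and $\rho$ is a computable function. So we can enumerate rational open rectangles whose union is $\mathcal U_0$.

Suppose that the area of $\mathcal U$ were computable. Given $n\ge3$, enumerate these rectangles until their union is seen to have area greater than $\operatorname{area}(\mathcal U)-\operatorname{area}(Q_n)$. If $n\in H$, then $Q_n\subseteq\mathcal U$, so this finite union meets $Q_n$. If $n\notin H$, then $Q_n$ is disjoint from $\mathcal U$, so it does not. This would decide $H$, a contradiction. Hence $1-\operatorname{area}(\mathcal U)$ is not computable either. ∎

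**Proof of Proposition 1.** i) The rival constructed in Lemma 1 has both properties.

ii) Acyclicity on other databases was used only to show that all edges of a rival point the same way. On $\mathcal E_H$, consider a clause that induces the edge at $b$. By Lemma 5 it also has instances with effects at $a$ and at $c$. Hence the edges at $a$ and $c$ point into the same predicate as the edge at $b$.

iii) The proofs in Lemma 1 that the program is faithful and that a rival requires $z\in K(\mathcal E_H)$ apply unchanged. The new clause multiplies both $\pi(\neg pos(x))$ and $\pi(\neg ill(x),\neg pos(x))$ by $1-\gamma$. Hence $z$ is unchanged, and $y$ still satisfies the hypothesis of (4).

Now put

$$z'_x:=-\log\pi(\neg ill(x)\mid pos(x))=\log\Bigl(1+(u^{-F_x}-1)\,\frac{1-(1-\gamma)t^{G_x}}{\gamma}\Bigr).$$

This expression is positive and increases with $F_x$ and $G_x$, so $z'\in K(\mathcal E_H)$ by (4).

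If $z\in K(\mathcal E_H)$, form clauses for $y$, $z$ and $z'$ as in Lemma 1, with effects $pos(X)$, $ill(X)$ and $ill(X)$, respectively. Add the cause $\neg pos(X)$ to those for $z$ and the cause $pos(X)$ to those for $z'$. These clauses form a rival with all labels in $(0,1)$. Thus a rival again exists if and only if $z\in K(\mathcal E_H)$. ∎

**Proof of Proposition 2.** All entries of $y$ and $z$ are positive, and $K(\mathcal E)$ contains all nonnegative constant vectors. With one patient, Lemma 1 therefore always yields a rival.

Let there be two patients $x$ and $x'$. Suppose that some patient query satisfies $\#q(x)>\#q(x')$. The conjunction of $m$ copies of $q$ that share only $X$ has count vector $(\#q(x)^m,\#q(x')^m)$. Together with $(1,1)$, these vectors generate every $v$ with $v_x>v_{x'}>0$. If there is no such query, the cone contains no such $v$. The same holds with $x$ and $x'$ exchanged.

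By Lemma 1, verifiability on $\mathcal E$ thus depends only on the signs of $y_x-y_{x'}$ and $z_x-z_{x'}$. By (2), these are the signs of polynomials in $\alpha$ and $\beta$ with integer coefficients. ∎

**Proof of Proposition 3.** Automorphisms of $\mathcal E$ permute the instances of every clause. So the ground graph and the distribution of every program are invariant under them.

The ground graph of a rival is therefore invariant, and by faithfulness it is Markov equivalent to that of $\mathbf P$. The two graphs differ, because a graph and a strictly positive distribution determine all conditional probability tables.

Conversely, let $\Gamma$ be an invariant directed acyclic graph that is Markov equivalent to the ground graph of $\mathbf P$ and different from it. By Theorem 1, the distribution $\pi$ of $\mathbf P$ is represented by a Bayesian network on $\Gamma$ and is faithful to $\Gamma$.

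Introduce one variable for each element of $\mathcal E$. Let $\Delta$ be the condition that lists all external literals true of these elements, together with the inequalities between distinct elements of the same sort. Its satisfying interpretations are exactly the automorphisms of $\mathcal E$.

The automorphisms act on the pairs $(A,\omega)$, where $A$ is a ground variable and $\omega$ is a truth assignment to its parents in $\Gamma$. From each orbit choose one pair $(A,\omega)$, and let $m$ be the order of its stabiliser. Replacing elements by their variables, form the clause with effect $A$, the literals of $\omega$ as causes, condition $\Delta$ and label

$$1-\bigl(1-\pi(A\mid\omega)\bigr)^{1/m}.$$

Each pair in the orbit arises from exactly $m$ instances of this clause. Since $\pi$ is invariant, the resulting program has ground graph $\Gamma$ and the conditional probability tables of $\pi$. It is therefore a rival.

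Finally, the criterion is decidable because there are only finitely many graphs and automorphisms to inspect. ∎
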